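# Nearly Tight Sample Complexity for Relative-Error Toeplitz Covariance Estimation in Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many elliptically distributed snapshots are needed to estimate a $p\times p$ Toeplitz shape matrix of condition number at most $\kappa$. The target is its leading $m\times m$ block, $m\ge 2p/3$, up to scale and with small relative error $\varepsilon$ in every direction. Let $\rho=p/(p-m+1)$. We prove that the answer is $\varepsilon^{-2}\min\{\kappa,\rho\}$ up to logarithmic factors in $p$ and $\kappa$. Its exact order is $\varepsilon^{-2}(\rho+\log p)$ when $\rho\le\kappa\le p^{O(1)}$. Thus, once $\kappa\ge p$, the whole Toeplitz matrix is in the worst case as hard to estimate as an unstructured one. Yet the block on 99% of the coordinates needs only $O(\varepsilon^{-2}\log(p\kappa))$ snapshots. The estimators use one convex program and linear algebra, and need no assumption on the radial law.

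## 1. Introduction

An adaptive filter inverts an estimated covariance matrix, so the weak directions of that matrix matter as much as the strong ones. Without structure, the rule of Reed, Mallett and Brennan [3] asks for about $2p$ snapshots from $p$ sensors. Large arrays seldom have that many, and the snapshots are often heavy tailed.

The standard remedy is structure, above all the Toeplitz structure of a uniform linear array [4]. Soloveychik and Wiesel [1, 2] introduced COCA, a convex program that combines such structure with Tyler's robust estimator. Toeplitz matrices are their first example, and one of their aims is to work with fewer than $p$ snapshots. They established consistency and left the finite sample behavior open.

Later work gives two kinds of guarantees. Tyler's estimator has small relative error with $O(p)$ snapshots, but ignores the structure [8, 9]. Diagonal averaging needs only polylogarithmically many Gaussian snapshots, but its error is small only compared with the largest eigenvalue [6]. In relative error these results give $\min\{p,\kappa^2\operatorname{polylog}p\}$ snapshots, the best worst-case bound we know of. For strong interference, where $\kappa$ is large, this shows no benefit from the structure.

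We determine the benefit up to logarithmic factors, and up to constants in the main range. Let $n^*$ be the number of snapshots needed for relative error $\varepsilon$ on the first $m$ sensors, and let $\rho=p/(p-m+1)$. For $p\ge64$, $2p/3\le m\le p$, $\kappa\ge2$ and $\varepsilon$ below an absolute constant, we prove

$$
c\,\big(\min\{\kappa,\rho\}+\log p\big)\;\le\;\varepsilon^2 n^*\;\le\;C\min\big\{\rho+\log(p\kappa),\ \kappa\log^5p\big\}. \tag{1}
$$

For the whole matrix, the cost is therefore linear in $\kappa$, up to logarithms, until it reaches the unstructured level $p$. Giving up a small fixed fraction of the sensors makes it logarithmic in both $p$ and $\kappa$. We also show that the dependence on $\kappa$ cannot be removed altogether. Finally, for a given scene and look direction, $O(\log(p\kappa))$ snapshots come within 3 dB of the optimal *full* array filter for most array lengths.

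Section 2 states the problem and Section 3 reviews earlier methods. Section 4 constructs the estimators and Section 5 proves the lower bounds. Section 6 gives applications.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta F(t)=F(t+1)-F(t)$. Coordinates are numbered from $0$. The letters $c,C$ denote positive absolute constants.

## 2. Problem Formulation

We observe
$$x_i=\tau_i\,T^{1/2}u_i,\qquad i=1,\dots,n,$$
where the $u_i$ are independent and uniform on the unit sphere of $\mathbb C^p$, and $p\ge64$. The radii $\tau_i>0$ are unknown and arbitrary. The matrix $T\succ0$ is Hermitian Toeplitz with $\operatorname{cond}(T)\le\kappa$, where $\kappa\ge2$. Its leading $m\times m$ block is $T_m$. We put
$$N=p-m+1,\qquad \rho=p/N .$$

Let $a(\omega)=(e^{\mathrm ij\omega})_j$ be the plane wave, of the length that the context requires. By Carathéodory's theorem, $T=\sum_\omega\mu_\omega a(\omega)a(\omega)^*$ with finitely many weights $\mu_\omega>0$.

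The scale of $T$ is not identifiable, so we measure error by
$$d(A,B)=\log\operatorname{cond}(B^{-1/2}AB^{-1/2}),$$
with $d=\infty$ unless $A\succ0$. This is a metric on positive definite matrices modulo scale. For $\varepsilon\le1$, the bounds $\pm(A-B)\preceq\frac\varepsilon4B$ imply $d(A,B)\le\varepsilon$.

This loss governs adaptive filtering. For a steering vector $a$, the normalized signal to interference plus noise ratio (SINR) of a filter $w\in\mathbb C^m$ is
$$R(w)=\frac{|w^*a|^2}{(w^*T_mw)(a^*T_m^{-1}a)}.$$
It is the squared cosine of the angle between $w$ and $T_m^{-1}a$ in the inner product defined by $T_m$. Kantorovich's inequality gives
$$\min_{a\ne0}R(\hat T^{-1}a)=1-\tanh^2\!\big(d(\hat T,T_m)/2\big). \tag{2}$$

We define $n^*=n^*(p,m,\kappa,\varepsilon)$ as the least $n$ for which some estimator has $d(\hat T,T_m)\le\varepsilon$ with probability at least $0.9$, for all such $T$ and all radii.

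## 3. Existing Solutions

### 3.1. Tyler's estimator and COCA

Tyler's estimator [7] does not depend on the radii. By [1, Theorem 1], it solves the unstructured COCA program. We use the following result of Lau and Ramachandran [9, Theorem 1.1], which sharpens [8].

**Fact A.** *Let $\delta$ be below a small absolute constant. Given $n\ge Cr/\delta^2$ elliptical samples in $\mathbb R^r$ with shape $\Sigma$, Tyler's estimator, suitably scaled, satisfies $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\le\delta$ with probability at least $1-e^{-c\delta^2n}$.*

Structured versions are studied in [1, 2, 10], without finite sample error bounds.

### 3.2. Projection

Averaging the diagonals of the sample covariance projects it onto the Toeplitz matrices. For Gaussian data it achieves $\|\hat T-T\|\le\varepsilon\|T\|$ from $\varepsilon^{-2}$ snapshots, up to logarithms [6]. See [5] for minimax rates under smoothness assumptions. Deducing a relative error bound requires replacing $\varepsilon$ by $\varepsilon/\kappa$. Weighted projections are asymptotically efficient [11, 12], but their weight should already be close to $T$.

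### 3.3. Spatial smoothing

Averaging over overlapping subarrays is a classical device [13]. The subarrays are strongly dependent, so bounds for independent samples do not capture its gain. Our first estimator is a tapered version of this average. What is new is its analysis in relative error.

## 4. The Estimators

At the cost of a factor two, we assume that $2n$ snapshots are available. Throughout, $n$ exceeds a large absolute constant.

### 4.1. Removing the radii

Let $r=\min\{p,\lfloor c_0n\rfloor\}$, with $c_0$ a small constant. Regard the first $r$ coordinates of the first $n$ snapshots as vectors in $\mathbb R^{2r}$, and compute their Tyler estimator. Let $q_0(x)$ be the quadratic form of its inverse, applied to the first $r$ coordinates of $x$. Then $q(x)=q_0(x)+q_0(\mathrm ix)$ is a Hermitian form. Replace the other $n$ snapshots by
$$z_i=x_i/\sqrt{q(x_i)}.$$

For a real-linear map $\Phi$ between spaces of Hermitian matrices, define its Gaussian error by
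$$e_k(\Phi)^2=\mathbb E\Big\|\Phi\Big(\frac1k\sum_{i=1}^kg_ig_i^*-I\Big)\Big\|^2,\qquad g_i\sim\mathcal{CN}(0,I_p)\text{ independent}.$$

**Lemma 1.** *With probability at least $0.99$ over the first $n$ snapshots, the following holds after $T$ is replaced by a suitable positive multiple. Let $S$ be the sample covariance of $k\le n$ of the $z_i$. For every fixed $\Phi$ with $\|\Phi(I)\|\le1$ and $\|\Phi(A)\|\le\|A\|_F$ for all $A$,*
$$\mathbb E\,\|\Phi(T^{-1/2}ST^{-1/2}-I)\|\le C\big(e_k(\Phi)+k^{-1/2}\big).$$

*Proof.* Apply Fact A with $\delta=C\sqrt{r/n}\le1/4$. On the resulting event, $q(T^{1/2}u)$ is a constant times $u^*Pu$, where $P\succeq0$ has rank $r$ and its nonzero eigenvalues lie in $[1-\delta,1+\delta]$. So $T^{-1/2}z_iz_i^*T^{-1/2}$ is a constant times
$$G_i=\frac{r\,u_iu_i^*}{u_i^*Pu_i}.$$

*Bias.* Let $\lambda_j$ be the eigenvalues of $P$. Let $\xi_j,\xi'$ be independent standard exponential variables, and put $W=\sum_j\lambda_j\xi_j$. In the eigenbasis of $P$, the matrix $\mathbb EG_i$ is diagonal, with entries
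$$r\,\mathbb E[\xi_j/W]=\varphi(\lambda_j),\qquad \varphi(\lambda)=r\,\mathbb E(W+\lambda\xi')^{-1}.$$
Here we used $\mathbb E[\xi F(\xi)]=\mathbb EF(\xi+\xi')$. Note that $|\varphi'|\le r\,\mathbb EW^{-2}\le C/r$.

Take $\beta=\varphi(0)$ if $r<p$, and $\beta=\varphi(1)$ if $r=p$. Then $\beta\in[1/2,2]$. The norm $\|\mathbb EG_i-\beta I\|_F$ is at most $C/\sqrt r$ in the first case and $C\delta/\sqrt p$ in the second. Both are at most $C/\sqrt n$. Scale $T$ so that $T^{-1/2}z_iz_i^*T^{-1/2}=G_i/\beta$. The bias then contributes at most $C/\sqrt n$.

*Fluctuation.* Write $G_i=b_i\,p\,u_iu_i^*$ with $b_i=r/(p\,u_i^*Pu_i)$. If $r=p$, then $b_i\le2$. Otherwise $u_i^*Pu_i$ is at least half of a $\mathrm{Beta}(r,p-r)$ variable. With $s=\lfloor r/2\rfloor$, this gives
$$\mathbb Eb_i^s\le\Big(\frac{2r}p\Big)^s\prod_{j=1}^s\frac{p-j}{r-j}\le4^s,$$
so $\|\max_ib_i\|_{L^2}\le4n^{1/s}\le C$.

Let $\sigma_i$ be independent random signs. Symmetrization, the contraction principle [14, Lemma 6.3 and Theorem 4.4] and Cauchy–Schwarz give
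$$\mathbb E\Big\|\frac1k\sum_i\Phi(G_i-\mathbb EG_i)\Big\|\le C\Big(\mathbb E\Big\|\frac1k\sum_i\sigma_i\Phi(p\,u_iu_i^*)\Big\|^2\Big)^{1/2}.$$
Realize $u_i$ as $g_i/\|g_i\|$, so that $p\,u_iu_i^*=\mathbb E[g_ig_i^*\mid u_i]$. By Jensen's inequality we may replace $p\,u_iu_i^*$ by $g_ig_i^*$ on the right. Centering and removing the signs bounds the result by $C(2e_k(\Phi)+k^{-1/2})$. ∎

### 4.2. The subarray estimator

Let $S$ be the sample covariance of all the $z_i$. Let $S[t]$ be its $m\times m$ diagonal block starting at index $t$. Define
$$\hat T^{\rm Sub}=\sum_{t=0}^{N-1}h_tS[t],\qquad h_t=\frac{6(t+1)(N-t)}{N(N+1)(N+2)}.$$
Extended by zero to $\mathbb Z$, the weights satisfy
$$\sum_th_t=1,\qquad \sum_t|\Delta h_t|\le\frac3N,\qquad\sum_t|\Delta^2h_t|\le\frac{24}{N^2}. \tag{3}$$
This estimator does not need to know $\kappa$.

**Theorem 1.** *Let $1\le m\le p$ and $0<\varepsilon\le1$. If $n\ge C\varepsilon^{-2}(\rho+\log(p\kappa))$, then $d(\hat T^{\rm Sub},T_m)\le\varepsilon$ with probability at least $0.9$.*

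*Proof.* The map
$$\Phi(A)=T_m^{-1/2}\sum_th_t\,(T^{1/2}AT^{1/2})[t]\;T_m^{-1/2}$$
is positive and fixes the identity, so Lemma 1 applies to it. Put $D=\rho+\log(p\kappa)$. By Markov's inequality, it suffices to prove $e_n(\Phi)\le C\sqrt{D/n}$ for $n\ge D$.

We may therefore take Gaussian snapshots and $\|T\|=1$. Then $\sum\mu_\omega\le1$ and $\|T_m^{-1}\|\le\kappa$. Realize a snapshot as the first $p$ values of
$$x(t)=\sum_\omega\sqrt{\mu_\omega}\,\gamma_\omega e^{\mathrm i\omega t},\qquad t\in\mathbb Z,$$
with independent standard complex Gaussians $\gamma_\omega$.

*Step 1: each frequency band has small effective dimension.* Partition the circle into $N$ equal arcs $\mathcal I_j$ with centers $\theta_j=2\pi j/N$. Put $b(\omega)=T_m^{-1/2}a(\omega)$ and
$$R_j=\sum_{\omega\in\mathcal I_j}\mu_\omega b(\omega)b(\omega)^*,\qquad H_j=R_j+\frac IN,\qquad V_j=H_j^{-1/2}R_jH_j^{-1/2}.$$
Then $\sum_jR_j=I$, $\sum_jH_j=2I$ and $V_j\preceq I$.

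Let $\ell=\lceil24\rho+\log(p\kappa)\rceil$. On $\mathcal I_j$, each entry of $a(\omega)$ differs from its Taylor polynomial of degree $\ell-1$ at $\theta_j$ by at most $(\pi\rho)^\ell/\ell!\le e^{-\ell}$. So $b(\omega)$ lies within $\sqrt{\kappa m}\,e^{-\ell}$ of a fixed subspace of dimension at most $\ell$. Hence the eigenvalues of $R_j$ after the largest $\ell$ sum to at most $\kappa me^{-2\ell}$, and
$$\operatorname{tr}V_j\le\ell+N\kappa me^{-2\ell}\le\ell+1\le CD. \tag{4}$$

*Step 2: decomposition of the error.* Define
$$v_j(t)=H_j^{-1/2}\sum_{\omega\in\mathcal I_j}\sqrt{\mu_\omega}\,\gamma_\omega e^{\mathrm i(\omega-\theta_j)t}\,b(\omega).$$
The whitened subarray starting at $t$ equals $\sum_je^{\mathrm i\theta_jt}H_j^{1/2}v_j(t)$. Since $|\omega-\theta_j|\le\pi/N$,
$$\operatorname{Cov}\big(\Delta^sv_j(t)\big)\preceq(\pi/N)^{2s}V_j,\qquad s=0,1,2. \tag{5}$$

Write $\langle\cdot\rangle$ for the average over the $n$ snapshots minus the expectation. The whitened error is
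$$E=\sum_{j,l}H_j^{1/2}B_{jl}H_l^{1/2},\qquad B_{jl}=\sum_te^{\mathrm i(\theta_j-\theta_l)t}\,h_t\,\langle v_j(t)v_l(t)^*\rangle .$$
For a unit vector $f$ we have $\sum_j\|H_j^{1/2}f\|^2=2$. Since $B_{lj}=B_{jl}^*$, it follows that
$$\|E\|\le2\max_j\sum_l\|B_{jl}\|. \tag{6}$$

*Step 3: distant bands interact weakly.* We use the bound of Koltchinskii and Lounici [15], in moment form. If a centered Gaussian vector has covariance of norm at most $C$ and trace at most $CD$, the spectral error of its sample covariance has $L^\nu$ norm at most
$$C\Big(\sqrt{\frac{D+\nu}n}+\frac{D+\nu}n\Big).$$
The complex case follows by separating real and imaginary parts.

Take $\nu=\log p$, and apply the bound to the vector obtained by stacking $(N/\pi)^s\Delta^sv_j(t)$ and $(N/\pi)^{s'}\Delta^{s'}v_l(t')$. By (4) and (5), for $s,s'\le2$ and all $t,t'$,
$$\Big(\mathbb E\big\|\langle\Delta^sv_j(t)\,\Delta^{s'}v_l(t')^*\rangle\big\|^\nu\Big)^{1/\nu}\le CN^{-s-s'}\sqrt{D/n}. \tag{7}$$

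This bounds $B_{jj}$ directly. For $j\ne l$, put $\theta=\theta_j-\theta_l$ and sum by parts twice:
$$B_{jl}=(e^{-\mathrm i\theta}-1)^{-2}\sum_te^{\mathrm i\theta t}\,\Delta^2\big(h_t\langle v_j(t)v_l(t)^*\rangle\big).$$
The product rule distributes the two differences among $h$, $v_j$ and $v_l$. By (3) and (7), the sum has $L^\nu$ norm at most $CN^{-2}\sqrt{D/n}$. Also $|e^{-\mathrm i\theta}-1|\ge4|j-l|/N$, where $|j-l|$ is the cyclic distance. Thus, for all $j,l$,
$$(\mathbb E\|B_{jl}\|^\nu)^{1/\nu}\le\frac{C\sqrt{D/n}}{(1+|j-l|)^2}.$$
These bounds are summable in $l$. The maximum in (6) costs a factor $N^{1/\nu}\le e$. Hence $e_n(\Phi)\le C\sqrt{D/n}$. ∎

### 4.3. The full array estimator

When $\kappa$ is much smaller than $\rho$, weighted projection does better. For $M\succ0$ define
$$\mathcal P_M(S)=\operatorname*{argmin}_{X\text{ Hermitian Toeplitz}}\|M^{-1/2}(X-S)M^{-1/2}\|_F .$$
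Let $E_1,\dots,E_{2p-1}$ be a Frobenius orthonormal basis of the real space of matrices $M^{-1/2}XM^{-1/2}$, with $X$ Hermitian Toeplitz. The error of $\mathcal P_M$ is controlled by
$$\lambda(M)=\Big\|\sum_jE_j^2\Big\|\le2p-1.$$
A direct comparison with $M=I$ loses $\operatorname{cond}(M)^2$. The next lemma shows that one of these two factors can be replaced by logarithms.

**Lemma 2.** *If $\operatorname{cond}(M)\le\kappa$, then $\lambda(M)\le C\kappa\log p\,\log^2(p\kappa)$.*

*Proof.* Scale $M$ so that $I\preceq M^{-1}\preceq\kappa I$, and put $\Lambda=\log(p\kappa)$.

*Step 1: reduction to a one-sided weight.* Write a complex Toeplitz matrix as $X(y)=(y_{j-t})_{j,t}$, with $y\in\mathbb C^{2p-1}$ indexed cyclically. Let $Z$ be the cyclic shift, $(Zy)_j=y_{j-1}$. Let $Gy$ be column $0$ of $M^{-1/2}X(y)$, so that $\|G\|^2\le\kappa$. Identifying $f\in\mathbb C^p$ with the polynomial $\sum_tf_tz^t$, we have $M^{-1/2}X(y)f=Gf(Z)y$. Put
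$$Q=\sum_{t=0}^{p-1}Z^{-t}G^*GZ^t.$$
Then
$$\|y\|^2\le y^*Qy=\|M^{-1/2}X(y)\|_F^2\le\|M^{-1/2}X(y)M^{-1/2}\|_F^2 .$$

The $E_j$ are also an orthonormal basis of the complexified space. So for a unit vector $v$ and $f=M^{-1/2}v$,
$$\sum_j\|E_jv\|^2\le\psi(f)^2,\qquad \psi(f):=\|Gf(Z)Q^{-1/2}\|_F .$$
Since $\|f\|^2\le\kappa$, it suffices to prove $\psi(f)^2\le C\Lambda^2\log p\,\|f\|^2$ for all $f$.

Split the exponents below $\lceil p/2\rceil$ into the intervals $[L-1,L')$, where $L=1,2,4,\dots$, $L\le\lceil p/2\rceil$, and $L'=\min\{2L-1,\lceil p/2\rceil\}$. The other exponents are treated symmetrically, with $(G,Z)$ replaced by $(GZ^{p-1},Z^{-1})$. There are $O(\log p)$ intervals and $\psi$ is a seminorm. It therefore suffices to show
$$\psi(f)^2\le C\Lambda^2\|f\|^2\quad\text{when }f\text{ is supported on }[L-1,L'). \tag{8}$$

*Step 2: a filter bank.* Let $k=\lceil2\Lambda\rceil$ and $w=\max\{1,\lfloor L/k\rfloor\}$. Let $\chi$ be the polynomial $(1+z+\dots+z^{w-1})^k$, scaled to have unit coefficient norm. Its degree is less than $L$. Define
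$$\chi_b(z)=L^{-1/2}\chi(e^{2\pi\mathrm ib/L}z),\qquad 0\le b<L.$$
On the unit circle, $\sum_b|\chi_b|^2=1$. For $|\omega|\le\pi$ we have $|\chi_0(e^{\mathrm i\omega})|\le(\pi/(w|\omega|))^k$. Consequently $|\chi_b|^2\le(p\kappa)^{-4}$ outside an arc of length at most $C\Lambda/L$.

On the circle, put $f_b=f\,\overline{\chi_b}$. This is a polynomial of degree less than $L'$, and
$$f=\sum_bf_b\chi_b,\qquad\sum_b\|f_b\|^2=\|f\|^2 .$$
Let $H=\sum_{t=0}^{p-L}Z^{-t}G^*GZ^t$, and define
$$Q_b=\frac Ip+\chi_b(Z)^*H\chi_b(Z),\qquad A_b=Gf_b(Z)\chi_b(Z).$$
The sum $\sum_b\chi_b(Z)^*H\chi_b(Z)$ is a convex combination of the matrices $Z^{-s}HZ^s\preceq Q$, $0\le s<L$. Hence $\sum_bQ_b\preceq2Q$. The matrix Cauchy–Schwarz inequality gives
$$\psi(f)^2\le2\sum_b\operatorname{tr}(A_bQ_b^{-1}A_b^*). \tag{9}$$

Since $\|H\|\le p\kappa$, the decay of $\chi_b$ also gives
$$\log\det(pQ_b)\le\sum_{\zeta^{2p-1}=1}\log\big(1+p^2\kappa|\chi_b(\zeta)|^2\big)\le\frac{Cp\Lambda^2}L. \tag{10}$$
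Indeed, at most $Cp\Lambda/L$ terms come from the exceptional arc, and each is at most $3\Lambda$. Each remaining term is at most $p^{-2}$.

*Step 3: telescoping.* Fix $b$ with $f_b\ne0$. Put $A=A_b/\|f_b\|$, $U=Z^{L'}$ and $J=\lfloor(p-L+1)/L'\rfloor$. Then $J\ge\max\{1,p/(8L)\}$. Define
$$K_j=\frac Ip+\sum_{l=0}^{j-1}U^{-l}A^*AU^l .$$
The polynomials $z^{lL'}f_b/\|f_b\|$, $0\le l<J$, are orthonormal and have degree at most $p-L$. Bessel's inequality therefore gives $K_J\preceq Q_b$.

Since $K_j-A^*A=U^{-1}K_{j-1}U$, for $1\le j\le J$ we get
$$\log\frac{\det K_j}{\det K_{j-1}}=-\log\det\big(I-K_j^{-1/2}A^*AK_j^{-1/2}\big)\ge\operatorname{tr}(AK_j^{-1}A^*)\ge\operatorname{tr}(AQ_b^{-1}A^*).$$
This use of determinants is borrowed from stochastic regression [16]. Summing over $j$ and applying (10) yields $\operatorname{tr}(AQ_b^{-1}A^*)\le Cp\Lambda^2/(LJ)\le C\Lambda^2$. Now (9) implies (8). ∎

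**Lemma 3.** *On the event of Lemma 1, let $M\succeq T$ be fixed. Let $S$ be the sample covariance of $k\ge\lambda(M)$ of the $z_i$. Then*
$$\mathbb E\|M^{-1/2}(\mathcal P_M(S)-T)M^{-1/2}\|\le C\log p\,\sqrt{\lambda(M)/k}.$$

*Proof.* Put $\lambda=\lambda(M)\ge1$ and $K=M^{-1/2}T^{1/2}$, so that $\|K\|\le1$. The relevant map is
$$\Phi(A)=\sum_j\operatorname{tr}(E_jKAK^*)\,E_j.$$
It satisfies the hypotheses of Lemma 1, because it is a Frobenius contraction and $\Phi(I)=KK^*$. It remains to bound $e_k(\Phi)$.

We use the following inequality [17, Section 4.1]. A $d_1\times d_2$ matrix $Y$ with centered jointly Gaussian entries satisfies
$$\mathbb E\|Y\|^2\le C\log(d_1+d_2)\max\{\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|\}. \tag{11}$$

By Jensen's inequality, replace $g_ig_i^*-I$ by $g_ig_i^*-g_i'g_i'^*$, where the $g_i'$ are independent copies. This equals $\xi_i\zeta_i^*+\zeta_i\xi_i^*$ for the independent standard Gaussians $\xi_i,\zeta_i=(g_i\pm g_i')/\sqrt2$. Hence
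$$k^2e_k(\Phi)^2\le\mathbb E\Big\|\sum_j\alpha_jE_j\Big\|^2,\qquad\alpha_j=2\operatorname{Re}\sum_i\zeta_i^*K^*E_jK\xi_i .$$

Let $W$ be the matrix whose $j$th column stacks $E_jK\zeta_1,\dots,E_jK\zeta_k$. Given the $\zeta_i$, the vector $\alpha$ is Gaussian with covariance at most $2\|W\|^2I$. By (11),
$$k^2e_k(\Phi)^2\le C\lambda\log p\;\mathbb E\|W\|^2 .$$
Furthermore $\mathbb EW^*W\preceq kI$, and $\mathbb EWW^*=I_k\otimes\sum_jE_jKK^*E_j\preceq\lambda I$. For $k\le p$, (11) gives $\mathbb E\|W\|^2\le Ck\log p$. For $k>p$, the same bound follows by splitting the samples into $\lceil k/p\rceil$ groups and using $\lambda\le2p$. This proves the lemma. ∎

The weight is learned by gradually removing a diagonal loading. Recursive preconditioning of this kind appears in [18, 19]. Let $J=\lceil\log_2(2\kappa)\rceil$. Form sample covariances $S_0,\dots,S_J$ from disjoint batches of the $z_i$, of sizes $k_j=\lfloor2^{-(J-j)/2}n/4\rfloor$. Set
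$$\hat T^{(0)}=\mathcal P_I(S_0),\qquad t_j=2^{-j}\|\hat T^{(0)}\|,$$
$$M_j=2\big(\hat T^{(j-1)}+t_jI\big),\qquad\hat T^{(j)}=\mathcal P_{M_j}(S_j)\quad(1\le j\le J).$$
The output is $\hat T^{\rm Full}=\hat T^{(J)}$, or $I$ if some $M_j$ is not positive definite.

**Theorem 2.** *Let $2\le\kappa\le p$ and $0<\varepsilon\le1$. If $n\ge C\varepsilon^{-2}\kappa\log^5p$, then $d(\hat T^{\rm Full},T)\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Work on the event of Lemma 1. Put $M_0=\|T\|I$, which defines the same projection as $I$. Say that stage $j$ succeeds if $\pm(\hat T^{(j)}-T)\preceq\frac\varepsilon{24}M_j$.

Success at stage $0$ gives $t_0/\|T\|\in[23/24,25/24]$, and so $M_0\preceq3(T+t_0I)$. If $M_{j-1}\preceq3(T+t_{j-1}I)$ and stage $j-1$ succeeds, then $\pm(\hat T^{(j-1)}-T)\preceq\frac14(T+t_jI)$. By induction, success at all stages before $j\ge1$ implies
$$T+t_jI\preceq M_j\preceq3(T+t_jI).$$

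In that case $\operatorname{cond}(M_j)\le C2^j$, and Lemma 2 gives $\lambda(M_j)\le C2^j\log^3p\le k_j$. The same holds for $j=0$. By Lemma 3 and Markov's inequality, the conditional probability that stage $j$ fails is at most
$$C\,2^{-(J-j)/4}\sqrt{\frac{\kappa\log^5p}{n\varepsilon^2}} .$$
These probabilities sum to less than $0.09$.

Finally, $t_J\le\lambda_{\min}(T)$, so $M_J\preceq6T$. Success at stage $J$ gives $\pm(\hat T^{\rm Full}-T)\preceq\frac\varepsilon4T$. ∎

Passing to leading blocks does not increase $d$. For $\kappa>p$, we have $\rho+\log(p\kappa)\le C\kappa$. Theorems 1 and 2 therefore prove the upper bound in (1).

## 5. Lower Bounds

All snapshots in this section are Gaussian, and $\varepsilon$ is below a small absolute constant.

We use Fano's inequality [20, Chapter 2] in the following form. Suppose that $F\ge3$ distributions each have Kullback–Leibler divergence at most $\mathcal K$ from a common reference. Then identifying the true one with probability $0.9$ requires $n\mathcal K\ge\frac14\log F$. The divergence of $\mathcal{CN}(0,B^{1/2}(I+Y)B^{1/2})$ from $\mathcal{CN}(0,B)$ is at most $\|Y\|_F^2$ when $\|Y\|\le1/2$.

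**Theorem 3.** *For $2p/3\le m\le p$,*
$$n^*\ge c\,\varepsilon^{-2}\big(\min\{\kappa,\rho\}+\log p\big).$$
*If $\rho\ge20$ and $\kappa\ge Cp$, then $c\rho/\varepsilon^2$ snapshots are needed even to find, with probability $0.9$, one filter with $R(w)\ge1-\varepsilon^2$ for the known plane wave $a(\pi/(m-1))$.*

*Proof.* For the logarithmic term, use the $m$ matrices
$$I+\frac{6\varepsilon}p\,a(2\pi j/m)\,a(2\pi j/m)^*,\qquad0\le j<m.$$
Their condition numbers are at most $2$, and their divergences from $I$ are at most $36\varepsilon^2$. The plane waves are orthogonal on the first $m$ coordinates. So the leading blocks are at mutual distance $2\log(1+6\varepsilon m/p)>2\varepsilon$. Fano's inequality gives $n^*\ge c\varepsilon^{-2}\log p$. It remains to treat $\min\{\kappa,\rho\}\ge20$.

*Step 1: the reference matrix.* Put $q=m-1=p-N$ and $\eta=6/\kappa$. Let $T^\circ$ be the Toeplitz matrix with entry $1$ at lag $0$, entry $1-\eta$ at lags $\pm q$, and zeros elsewhere. It has eigenvalue $\eta$ on the span of
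$$v_t=(e_t-e_{t+q})/\sqrt2,\qquad0\le t<N,$$
where the $e_t$ are the coordinate vectors. Its other eigenvalues lie in $[1,2]$. With $P$ the projector onto this span,
$$(T^\circ)^{-1/2}=\eta^{-1/2}P+B,\qquad PB=0,\qquad\|B\|\le1.$$

*Step 2: the perturbations.* Let $k=\lfloor p/8\rfloor$. For $s\in\{0,1\}^k$, let $X^s$ be the Hermitian Toeplitz matrix whose only nonzero entries at nonnegative lags are
$$y^s_{2k+u}=\Big(1-\frac{|u|}k\Big)\frac1k\sum_{l=0}^{k-1}s_le^{-2\pi\mathrm ilu/k},\qquad|u|<k.$$
The $k$ equally spaced translates of the Fejér kernel are nonnegative and sum to $k$. Hence $|\sum_{j>0}y_j^se^{\mathrm ij\omega}|\le1$, and $\|X^s\|\le2$.

The entries of $PX^sP$ involve only lags of modulus below $N$ or above $q-N$. Since $N\le p/20$, they vanish. Therefore
$$Y^s:=\sqrt\eta\,(T^\circ)^{-1/2}X^s(T^\circ)^{-1/2}=PX^sB+BX^sP+\sqrt\eta\,BX^sB$$
satisfies $\|Y^s\|\le6$ and $\|Y^s\|_F^2\le8N+4\eta p$.

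Put $\alpha=28\varepsilon\le1/12$ and $T^s=T^\circ+\alpha\sqrt\eta\,X^s$. Then $\frac12T^\circ\preceq T^s\preceq\frac32T^\circ$, so $\operatorname{cond}(T^s)\le\kappa$. The divergence of $T^s$ from $T^\circ$ is at most
$$C\varepsilon^2(N+p/\kappa). \tag{12}$$

*Step 3: separation.* By the Varshamov–Gilbert bound [20, Lemma 2.9], there are more than $2^{k/8}$ words $s$ at mutual Hamming distance at least $k/8$. Keep only these. Put
$$W^s=\sqrt\eta\,(T_m^\circ)^{-1/2}X_m^s(T_m^\circ)^{-1/2},$$
so that $\|W^s\|\le6$.

The vector $v=v_0\in\mathbb C^m$ is an eigenvector of $T_m^\circ$ with eigenvalue $\eta$. The vectors $e_j$, $0<j<q$, have eigenvalue $1$. Thus $v^*W^sv=0$, and $e_j^*W^sv=y_j^s/\sqrt2$ for $k<j<3k$. Parseval's identity and $(1-x)^2+x^2\ge1/2$ give, for $s\ne s'$,
$$\|(W^s-W^{s'})v\|^2\ge\frac{\|s-s'\|^2}{4k}\ge\frac1{32}.$$

For a steering vector $a$, let $b$ be the unit vector in the direction of $(T_m^\circ)^{-1/2}a$. Suppose that $\|b-v\|\le\delta$, for a small absolute constant $\delta$. This holds for $a=v$. It also holds for $a=a(\pi/q)$ when $\kappa\ge Cp$, because then $(T_m^\circ)^{-1/2}a$ is $\sqrt{2/\eta}\,v$ plus a vector of norm at most $\sqrt m$.

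In whitened coordinates, the optimal filter for $T^s_m$ is $f_s=(I+\alpha W^s)^{-1}b=v+O(\alpha+\delta)$. The resolvent identity gives
$$f_s-f_{s'}=-\alpha(W^s-W^{s'})v+O\big(\alpha(\alpha+\delta)\big).$$
The main term is orthogonal to $v$ and has norm above $\alpha/6$. For small $\alpha$ and $\delta$, the sine of the angle between $f_s$ and $f_{s'}$ is therefore at least $\alpha/8$.

A filter with $R(w)\ge1-\varepsilon^2$ under $T^s$ makes, in the same coordinates, an angle with $f_s$ whose sine is at most $\sqrt3\,\varepsilon$. Since $2\sqrt3\,\varepsilon<\alpha/8$, such a filter determines $s$. Fano's inequality and (12) now give
$$n\ge\frac{c\,p}{\varepsilon^2(N+p/\kappa)}\ge c\,\varepsilon^{-2}\min\{\kappa,\rho\}.$$
By (2), an estimate with $d\le\varepsilon$ supplies such a filter for $a=v$. Both claims follow. ∎

One might hope to delete $\log\kappa$ from Theorem 1. The next result shows that, without a bound on $\kappa$, additional sensors do not help.

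**Theorem 4.** *For $64\le m\le p$, we have $n^*\ge c\,m/\varepsilon^2$ once $\kappa$ is large enough in terms of $p$ and $\varepsilon$.*

*Proof.* Take the matrices $T^s$ and the reference $T^\circ$ from the last proof, with all three parameters $p,m,\kappa$ equal to $m$. There are at least $e^{cm}$ matrices $T^s$, with divergences at most $C\varepsilon^2$. Their mutual distances exceed $2\varepsilon$. Otherwise, by (2), one filter would have $R\ge1-\varepsilon^2$ under two of them. We embed this finite family, including its reference, in dimension $p$.

Choose a frequency $\omega_0$ that occurs in none of their plane wave representations. Substitute $e^{\mathrm i(\omega-\omega_0)}=(y-\mathrm i)/(y+\mathrm i)$, with $y$ real. Then
$$a(\omega)=(y+\mathrm i)^{1-m}\,B\,(1,y,\dots,y^{m-1})^T$$
for a fixed invertible matrix $B$. So $T^s=BH^sB^*$, where $H^s$ is a real positive definite Hankel matrix.

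Extend each $H^s$ to a $p\times p$ Hankel matrix. For $j=m,\dots,p-1$ in turn, set moment $2j-1$ to $0$ and moment $2j$ to a large number $K_j$, the same for all $s$. The entries to the left of the diagonal in row $j$ do not depend on $K_j$. After dividing coordinate $j$ by $\sqrt{K_j}$, the extensions can thus be made arbitrarily close to $H^s\oplus I_{p-m}$. In particular they are positive definite, so they are moment matrices of finitely supported measures $\nu_s$ on $\mathbb R$.

Define the $p\times p$ Toeplitz matrices $\tilde T^s=\int a(\delta y)a(\delta y)^*\,d\nu_s(y)$. The lower triangular map
$$x\mapsto\big((\mathrm i\delta)^{-j}\Delta^jx(0)\big)_{0\le j<p}$$
sends $a(\delta y)$ to a vector that tends to $(y^j)_j$ as $\delta\to0$. Hence one lower triangular congruence brings every $\tilde T^s$ arbitrarily close to $H^s\oplus I$. Such a congruence preserves divergences, and it preserves distances between leading blocks. Fano's inequality for the family $\tilde T^s$ completes the proof. ∎

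## 6. Applications

### 6.1. Full aperture beamforming

The hard matrices of Theorem 3 are tuned to the length of the array. For a fixed scene and look direction, most lengths are easy.

**Corollary 1.** *Let $P\ge64$. Fix a $2P\times2P$ Toeplitz matrix $T\succ0$ with $\operatorname{cond}(T)\le\kappa$, and a plane wave $a$. For at least 90% of the lengths $p\in\{P+1,\dots,2P\}$, the following holds. From $C\log(P\kappa)$ elliptical snapshots of the first $p$ sensors, one can form a filter whose SINR is at least half that of the optimal $p$-sensor filter, with probability at least $0.9$.*

*Proof.* The optimal SINR $\Gamma_p=a^*T_p^{-1}a$ is nondecreasing in $p$. It lies between $p/\|T\|$ and $\kappa p/\|T\|$. Put $s=\lfloor P/(40\log(4\kappa))\rfloor$. Telescoping gives
$$\sum_{p=P+1}^{2P}\log\frac{\Gamma_p}{\Gamma_{p-s}}\le s\log(4\kappa)\le\frac P{40}.$$
So $\Gamma_{p-s}\ge e^{-1/4}\Gamma_p$ for at least 90% of the lengths.

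Apply Theorem 1 with $m=p-s$ and $\varepsilon=1$, noting that $\rho\le80\log(4\kappa)$. By (2), the filter $(\hat T^{\rm Sub})^{-1}a$ has SINR at least $e^{-1/4}(1-\tanh^2\frac12)\,\Gamma_p>\Gamma_p/2$. ∎

### 6.2. Further convex structure

The matrix $\hat T^{\rm Sub}$ need not be Toeplitz. Let $\mathcal S$ be any closed convex cone known to contain $T_m$, such as the Toeplitz or banded Toeplitz matrices. Solve the convex program
$$\min_{X\in\mathcal S,\;K}K\quad\text{subject to}\quad\hat T^{\rm Sub}\preceq X\preceq K\,\hat T^{\rm Sub}.$$
On the event of Theorem 1, a multiple of $T_m$ is feasible with $K\le e^\varepsilon$. The solution therefore lies in $\mathcal S$ and satisfies $d(X,T_m)\le2\varepsilon$.

## 7. Discussion

In relative error, the value of Toeplitz structure depends sharply on whether the last few sensors must be used. For $p\le\kappa\le p^{O(1)}$ and $m\ge2p/3$, the sample complexity has exact order
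$$\varepsilon^{-2}\Big(\frac p{p-m+1}+\log p\Big).$$
The upper bounds allow arbitrary radii and the lower bounds are Gaussian. In this range, heavy tails therefore cost only a constant factor.

Two gaps remain in (1). When $\kappa<\rho$, the bounds can differ by powers of $\log p$. When $\log\kappa$ is much larger than $\rho+\log p$, Theorem 4 shows that the sample size eventually grows to order $m/\varepsilon^2$, but we have not determined how fast.
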